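# Feedback Identifies Multivariate Counterfactuals from Multimodal Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal biomedical data record organ systems that regulate one another. A basic question is how one system would have responded, in a given individual, to a change in another. For multivariate states on an acyclic graph, even experiments cannot answer it, because the noise of a mechanism can be rotated by an angle that depends on its causes. Existing guarantees exclude this rotation through monotonicity, a special functional form, or auxiliary variation.

We prove that feedback excludes it. We consider smooth nonparametric equilibrium models with vector-valued noise, observed through an unknown nonlinear mixing in each modality. For generic mechanisms and under explicit graphical conditions, a single observational distribution identifies the latent variables and the exogenous noise of each mechanism in a feedback loop. For stable systems it also identifies the causal directions, the structural equations, and hence the counterfactuals. When every mechanism is multivariate and cross-modal and every variable has a child, the criterion is exact: each edge must lie on a directed cycle, and no mechanism may involve all the variables of another.

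## 1 Introduction

Deep phenotyping cohorts measure sleep, circulation and metabolism in the same people, each through its own high-dimensional instrument. Individual-level causal statements about such data require the latent variables behind each instrument, the graph that connects them, and the exogenous factors that distinguish one individual from another.

Causal representation learning (CRL) has addressed the first two. Sun et al. (2025) proposed a nonparametric model in which each modality has its own latent variables and causal edges run between modalities. Their argument for component-wise identifiability passes through the identity

$$[\hat G]_{(m),(m')}=T_m\,[G]_{(m),(m')}\,T_{m'}^{-1},\qquad m\ne m'. \tag{1}$$

Here $G$ and $\hat G$ are the Jacobians of the structural equations of two observationally equivalent models, and $T_m$ is the Jacobian of the change of latent coordinates in modality $m$.

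Identity (1) says that observational data determine individual-level effects between modalities. It fails in general, as Section 4 shows. There is also a fundamental obstacle. If an acyclic mechanism has two or more noise coordinates, rotating them by a parent-dependent angle changes its counterfactuals and preserves every interventional distribution (Nasr-Esfahany & Kiciman, 2023).

This work shows that feedback makes (1) true. Inside a loop, the parents of a mechanism respond to its noise. A parent-dependent rotation then alters the Jacobian determinant of the equilibrium map, and so alters the observed density. We prove that, generically, no competing model of the same or lower complexity can compensate for this change.

**Theoretically**, we establish three results.

1. The variables entering each cross-modal mechanism are identified (Theorem 4.2).
2. The noise vector of a mechanism in a loop is identified, up to a transformation that may depend only on parents outside the loop (Theorem 4.4). This is the main result.
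3. Stability separates causes from effects, which identifies the structural equations (Theorem 4.6 and Corollary 4.7).

**As an illustration**, consider three modalities of arbitrary dimensions arranged in a directed ring. The ring imposes no conditional independence among them. Yet for generic stable mechanisms, the observational distribution determines its direction and all counterfactuals among the three latent states.

## 2 Related Work

**Multimodal CRL.** Yao et al. (2024) identify blocks of latent variables shared between views, and their intersections. Morioka & Hyvärinen (2024) identify components under pairwise interaction potentials. Benhamza et al. (2026) adapt the sparsity conditions of Sun et al. (2025) to partially shared variables. Sun et al. also report experiments with cycles. None of these works states an identifiability theorem for exogenous noise or counterfactuals. The residual mixing in Theorem 4.2 resembles that found by Zhang et al. (2024) with multiple distributions.

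**Counterfactual identifiability.** For scalar noise without confounding, monotonicity suffices. Nasr-Esfahany et al. (2023) prove this, and treat vector noise using a backdoor variable with sufficient variability. Other multivariate results impose triangular monotonicity (Chen & Du, 2025) or an optimal-transport structure (De Sousa Ribeiro et al., 2025). These works concern acyclic models with observed variables.

**Models with feedback.** Conditional independence leaves much of the structure inside nonlinear loops undetermined (Spirtes, 1995; Forré & Mooij, 2018). More is identifiable in linear non-Gaussian models (Lacerda et al., 2008; Dai et al., 2026) and bivariate additive-noise models (Mooij et al., 2011). In econometrics, Benkard & Berry (2006) exposed an error in early identification theorems for nonseparable simultaneous equations. Matzkin (2008) and Berry & Haile (2018) obtain identification with instruments and a residual index structure.

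**Table 1.** Related identification results.

| Work | Unknown mixing | Mechanisms | Cycles | Noise identified |
|---|---|---|---|---|
| Lacerda et al. (2008) | no | linear | yes | scalar |
| Berry & Haile (2018) | no | residual index | yes | one scalar per equation |
| De Sousa Ribeiro et al. (2025) | no | monotone transport | no | vector |
| Morioka & Hyvärinen (2024) | yes | pairwise potentials | yes | no |
| **This work** | yes | generic smooth | yes | vector |

**Origins of the techniques.** Counting Taylor coefficients to exclude functional representations goes back to Hilbert and to Ostrowski (1920). Defining genericity by algebraic independence is standard in rigidity theory (Connelly, 2005). Lemma A.4 is the classical common-multiple argument associated with Ore (1933). Orienting loops by stability follows Lacerda et al. (2008). The invariant we use for this is the determinant of the block relative gain from control theory (Bristol, 1966; Manousiouthakis et al., 1986).

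## 3 Latent Multimodal Causal Models with Feedback

**Data-generating processes.** Let $V=V_1\sqcup\dots\sqcup V_M$ index the latent variables of $M$ modalities, and let $n=|V|$. The set $V$ is partitioned into *blocks*, each inside one modality. A block $b$ has parents $P_b\subseteq V\setminus b$ and *family* $F_b=b\cup P_b$. The data are generated by

$$z_b=g_b(z_{P_b},\epsilon_b),\qquad x^{(m)}=g_{x^{(m)}}(z_{V_m}), \tag{2}$$

where the noises $\epsilon_b\in\mathbb R^b$ are independent and normalized to be standard Gaussian. All maps are $C^\infty$, and every model satisfies three invertibility requirements.

- The map $(\epsilon_b,z_{P_b})\mapsto(g_b,z_{P_b})$ is a diffeomorphism of $\mathbb R^{F_b}$. We write the inverse relation as $\epsilon_b=f_b(z_{F_b})$.
- The map $f=(f_b)_b$ is a diffeomorphism of $\mathbb R^V$, so each noise value gives one equilibrium.
- The map $g_{x^{(m)}}$ is a diffeomorphism onto the observation manifold of modality $m$, which is common to all models under comparison.

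The modality-specific variable $\eta^{(m)}$ of Sun et al. is a *private* block: it has no parents, is a parent of nothing, and has $f_b$ equal to the identity. All other blocks and their variables are *causal*. Singleton causal blocks give the model of Sun et al. with invertible noise. A larger block describes variables that share their exogenous causes, and it may contain the whole causal state of a modality.

A block is *cross-modal* if its family meets at least two modalities. The *block graph* has an edge $a\to b$ when $a\cap P_b\neq\emptyset$.

**Example.** Let three modalities, indexed modulo 3, each contain one causal block $(z^{(m)}_1,z^{(m)}_2)$ with parents $z^{(m-1)}_1$ and $z^{(m+1)}_2$. One can think of three organs, each sending a different signal to each of the other two. This graph satisfies every graphical condition below.

**Goal.** Two models $\theta$ and $\hat\theta$ are *equivalent* if they generate the same law of $x$. Their blocks, graphs and numbers of causal variables may differ. The same observation then gives $\hat z=h(z)$, where $h$ is a diffeomorphism acting separately on each modality. We regard $\epsilon$, $\hat z$ and $\hat\epsilon$ as functions of $z$. We write $\varphi\simeq\psi$ when one function is a diffeomorphic image of the other.

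A counterfactual keeps the factual noise, fixes some blocks at new values, and solves the remaining equations. To identify counterfactuals, we must therefore match both the blocks and their noises up to $\simeq$.

## 4 Identification Theory

**Remarks on the problem.** Identity (1) can fail with four variables. Let $z_3$ and $z_4$ be independent Gaussian roots in modalities 2 and 3. Let modality 1 consist of $z_1=z_3+\epsilon_1$ and $z_2=z_4+\epsilon_2$. Replace $z_2$ by

$$\hat z_2=z_1+z_2=z_1+z_4+\epsilon_2 .$$

The new model is equivalent and has the same two cross-modal edges. Its structural derivative of $\hat z_2$ in $z_3$ is $0$, whereas (1) gives $1$. The example satisfies the sparsity condition of Sun et al., so their component-wise theorem needs further hypotheses. We do not use it.

Counting edges also cannot detect feedback. A fully connected ring of three modalities has as many cross-modal edges as the complete acyclic graph on them. We count the arguments of mechanisms instead. Let $\mathbf s(\theta)$ list the sizes $|F_b|$ of the cross-modal families in decreasing order, padded with zeros. Our sparsity constraint is

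$$\mathbf s(\hat\theta)\le_{\rm lex}\mathbf s(\theta). \tag{3}$$

Equivalently, for all large $N$, the model $\hat\theta$ needs no more grid points $\sum_bN^{|F_b|}$ than $\theta$ to tabulate its cross-modal mechanisms. Every sparsest equivalent model satisfies (3).

**High-level approach.** We first identify the families, then the noise of each mechanism, and finally which members of each family are its effects. Genericity is required only of the true model.

**Notations.** The *loop* $L_b$ is the union of the blocks in the strongly connected component of $b$. Put $P_b^{\rm in}=P_b\cap L_b$ and $P_b^{\rm ex}=P_b\setminus L_b$. For $v\in V_m$, let $I(v)$ be the intersection of $V_m$ with all cross-modal families containing $v$.

Let $G$ be the Jacobian of $(g_b)_b$ in $z$ at equilibrium, and $|G|$ its entrywise absolute value. Let $\mathcal N$ be the class of models with $\sup_z\|Df-I\|_\infty<1/3$ in the maximum row-sum norm. This bound implies the first two invertibility requirements and $\|G\|_\infty<1/2$. For each graph, $\mathcal N$ is nonempty and open in the Whitney topology.

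### 4.1 Identifying Latent Subspaces and Components

Let $\nu$ be a sufficiently large integer depending only on $n$.

**Condition 4.1 (Subspace conditions).**

- **A1 [Generic mechanisms].** Consider the numbers $\partial^\alpha f_v(q)$, indexed by a variable $v$ in a causal block $b$, a multi-index $\alpha\in\mathbb N^{F_b}$ with $|\alpha|\le\nu$, and a point $q\in\mathbb Q^{F_b}$. Any $\nu$ of them are algebraically independent over $\mathbb Q$.
- **A2 [Non-nested families].** Distinct cross-modal blocks $a,b$ satisfy $F_a\not\subseteq F_b$.

**Discussion on the conditions.** Like faithfulness, A1 excludes exact coincidences. It holds on a residual set of smooth mechanisms. It also holds for almost every parameter of an explicit finite-dimensional family of rational mechanisms (Proposition E.1). It imposes nothing on the mixing functions.

**Theorem 4.2 (Subspace and component-wise identifiability).** *Let $\theta$ satisfy Condition 4.1, and let $\hat\theta$ be an equivalent model satisfying (3). There is a bijection $\sigma$ between their cross-modal blocks such that*

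$$\hat z_{\hat F_{\sigma(b)}}\simeq z_{F_b}\quad\text{for every cross-modal }b .$$

*For every $v$, some subvector of $\hat z$ is $\simeq z_{I(v)}$. In particular, $z_v$ is identified component-wise if $I(v)=\{v\}$.*

**Interpretation and proof sketch.** Evaluate a cross-modal mechanism on an $N\times N$ grid across two modalities. It supplies $N^2$ independent groups of Taylor coefficients, while $h$ supplies only $O(N)$ numbers. The mixing therefore cannot absorb the mechanism, and some estimated mechanism must involve all its variables. Constraint (3) then forces equality. For variables in cross-modal families, the condition $I(v)=\{v\}$ is also necessary (Proposition E.2).

### 4.2 Identifying Exogenous Noise

**Condition 4.3 (Feedback conditions for a cross-modal block $b$).**

- **B1 [Closed loop].** Every variable of $b$ is a parent of some block in $L_b$.
- **B2 [Outside variation].** No other block $a\subseteq L_b$ has $F_a\subseteq F_b$.

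**Discussion on the conditions.** B1 asks that each output of the mechanism eventually return to it. The return paths may overlap, and may all pass through one scalar variable. B2 ensures that the strength of this return varies while $z_{F_b}$ is held fixed. For cross-modal $a$, it is already part of A2.

**Theorem 4.4 (Noise identifiability).** *In the setting of Theorem 4.2, let $b$ satisfy Condition 4.3 and put $c=\sigma(b)$. Then $|c|\ge|b|$. If $|c|=|b|$, then*

$$\hat\epsilon_c=\Phi\big(\epsilon_b;\,z_{P_b^{\rm ex}}\big), \tag{4}$$

*where $\Phi$ is smooth and each $\Phi(\cdot\,;e)$ is a diffeomorphism preserving the standard Gaussian law. In particular, $\hat\epsilon_c\simeq\epsilon_b$ when all parents of $b$ lie in its loop.*

**Interpretation and proof sketch.** In an acyclic model, $\Phi$ may depend on every parent. The theorem removes the dependence on the parents inside the loop. Nothing more can be removed: $z_{P_b^{\rm ex}}$ is a function of the other noises, so every transformation (4) yields an equivalent model.

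For the proof, we linearize the equality of the two densities. Each value of the variables outside $F_b$ gives a first-order differential operator for each model. Genericity forces the true operators to inherit the leading-order relations among the estimated ones. Unique factorization of their symbols then shows that $z_{F_b}$ responds to $\epsilon_b$ and to $\hat\epsilon_c$ in the same way, up to a change of basis.

### 4.3 Identifying Mechanisms and Counterfactuals

Knowing the noises leaves open which variables each equation determines. For instance, a ring of invertible maps can be solved backwards.

**Condition 4.5 (Orientation conditions for $b$ and $c=\sigma(b)$).**

- **C1 [Stability].** The spectral radii of $|G|$ and $|\hat G|$ are below one everywhere.
- **C2 [Separation].** Either $I(v)=\{v\}$ for all $v\in F_b$, or neither $b$ nor $c$ has a parent in its own modality.

**Discussion on the conditions.** C1 holds when the equations are contractions in a weighted maximum norm. The second option in C2 covers models with one causal block per modality, even when individual components are not identifiable.

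**Theorem 4.6 (Mechanism identifiability).** *In Theorem 4.4, suppose that $|c|=|b|$ and Condition 4.5 holds. Then $\hat z_c=h_b(z_b)$ and $\hat z_{\hat P_c}=h_P(z_{P_b})$ for diffeomorphisms $h_b,h_P$. For all arguments,*

$$\hat g_c\big(h_P(z_{P_b}),\,\Phi(\epsilon_b;z_{P_b^{\rm ex}})\big)=h_b\big(g_b(z_{P_b},\epsilon_b)\big). \tag{5}$$

**Corollary 4.7 (Exact criterion).** *Suppose that every causal block is cross-modal and every causal variable is a parent of some block. Consider the following property:*

$$\text{A2 holds, and every edge of the block graph lies on a directed cycle.}\tag{$*$}$$

1. *If $(*)$ and A1 hold, every equivalent model satisfying (3) has $\hat\epsilon_{\sigma(b)}\simeq\epsilon_b$ for all causal blocks $b$. If Condition 4.5 also holds for these blocks, the two models have the same block graph and counterfactuals on them, and (1) holds for the causal variables.*
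2. *If $(*)$ fails and all causal blocks have dimension at least two, every model in $\mathcal N$ has an equivalent model in $\mathcal N$ with the same graph and mixing but different counterfactuals.*

**Implications.** Part 1 assumes no knowledge of the graph, the blocks, or the number of causal variables. For the example in Section 3, it recovers all six latent variables and all three bivariate mechanisms. Part 2 shows that when the criterion fails, even knowing the graph and the latent variables does not suffice.

## 5 Conclusion and Limitations

Feedback makes multivariate counterfactuals identifiable from observational multimodal data, although acyclic models leave them unidentified even under experiments.

**Limitations.** The results concern population distributions, and we give no estimator or experiments. Condition A1 treats each block as unstructured and excludes exactly linear or additive-noise mechanisms. We do not characterize blocks in which only some variables feed back. The counterfactuals concern the causal latent variables, since private noise is not identified.

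# Supplementary Material

## A Notation and Tools

"Bounded" means bounded in terms of $n$. Each use of A1 below involves a bounded number of derivatives of bounded order. We take $\nu$ larger than these bounds.

Differential operators are linear with smooth coefficients. The degree-$r$ *symbol* of an operator $Q$ of order at most $r$ is obtained by replacing $\partial$ with $\xi$ in its order-$r$ part. Symbols multiply under composition. The value of $Q[(\xi\cdot(z-q))^r]$ at $q$ is $r!$ times the symbol at $(q,\xi)$.

A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(st)=s\,\delta t+t\,\delta s$. It vanishes on $\mathbb Q$. We use the following standard fact (Lang, 2002, VIII §5): if some numbers are algebraically independent over a subfield $\mathbb F\subset\mathbb R$, there is a derivation that vanishes on $\mathbb F$ and takes arbitrary prescribed values on them.

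Given a base point and a smooth function $\varphi$, let $\delta\varphi$ be the formal power series obtained by applying $\delta$ to its Taylor coefficients. This operation obeys the product rule and commutes with partial derivatives.

**Lemma A.1.** *Let $k$ finite tuples be jointly algebraically independent over $\mathbb F$. After fewer than $k$ numbers are adjoined to $\mathbb F$, at least one tuple is still algebraically independent.*

*Proof.* Otherwise their joint transcendence degree drops by at least $k$. Adjoining one number lowers it by at most one. ∎

For $\gamma$ with values in $\mathbb R^b$, define

$$E_b\gamma=\sum_{v\in b}\Big(\frac{\partial\gamma_v}{\partial\epsilon_v}-\epsilon_v\gamma_v\Big),$$

where derivatives are taken in the global coordinates $\epsilon$. Define $\hat E_c$ in the same way using $\hat\epsilon$.

**Lemma A.2 (Linearization).** *For equivalent models, any derivation and any base point,*

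$$\sum_bE_b\,\delta\epsilon_b=\sum_c\hat E_c\,\delta\hat\epsilon_c+\text{constant}$$

*as formal power series.*

*Proof.* Put $A=\partial\epsilon/\partial z$ and $\Delta=\det A$. Both $\epsilon(z)$ and $\hat\epsilon(z)$ are standard Gaussian. By change of variables, $\log|\Delta|-|\epsilon|^2/2$ equals its hatted counterpart. Hence so does $\partial_v\Delta/\Delta-\epsilon\cdot\partial_v\epsilon$, for each $v$. Applying $\delta$ to this expression gives $\partial_v(\delta\Delta/\Delta-\epsilon\cdot\delta\epsilon)$. Finally,

$$\delta\Delta/\Delta=\operatorname{tr}(A^{-1}\delta A)=\sum_j\partial(\delta\epsilon_j)/\partial\epsilon_j .$$

The two sums in the lemma therefore have the same partial derivatives. ∎

**Lemma A.3 (Elimination).** *Let $Q_1,\dots,Q_k$ be scalar differential operators on a nonempty open set. Let $D_1,\dots,D_k$ be coordinate vector fields of some coordinate system. On a nonempty open subset there is an operator $T$ such that $TQ_j\varphi=0$ whenever $D_j\varphi=0$. It is a composition of the $D_j$ and multiplications by nowhere-zero functions. Its order is bounded in terms of $k$, the dimension and the orders of the $Q_j$.*

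*Proof.* Suppose $T'$ works for $j<k$. Write $T'Q_k=\sum_\beta a_\beta\partial^\beta$ in the given coordinates. If $D_k\varphi=0$, then $D_k\partial^\beta\varphi=0$ too. It therefore suffices to find a composition $T''$ of $D_k$ and multiplications that kills every $a_\beta$, and to set $T=T''T'$.

Start with $T''=\mathrm{Id}$ and treat the $a_\beta$ in turn. If $T''a_\beta$ is not identically zero, shrink the open set until it is nowhere zero. Then replace $T''$ by $D_k\circ(T''a_\beta)^{-1}\circ T''$. Each coefficient raises the order by at most one. ∎

**Lemma A.4 (Common multiples).** *Let $Y_0,\dots,Y_e$ be first-order operators from $\mathbb R^e$-valued functions to scalar functions on a nonempty open subset of $\mathbb R^s$. On a nonempty open subset there are scalar operators $Q_j$ of order at most $N$ with $\sum_jQ_jY_j=0$, whose degree-$N$ symbols do not all vanish at any point. The order $N$ is bounded in terms of $e$ and $s$.*

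*Proof.* The equation is a pointwise homogeneous linear system in the coefficients of the $Q_j$. It has $(e+1)\binom{N+s}{s}$ unknowns and $e\binom{N+1+s}{s}$ equations. For large $N$ there are more unknowns than equations. On an open set where the rank is constant, there is locally a nonzero smooth solution. Lower $N$ to the highest order present, and shrink to a set where a coefficient of that order is nowhere zero. ∎

## B Proof of Theorem 4.2

At each point, let $W_b$ be the span of the differentials $dz_v$ for $v\in F_b$. Let $\hat W_c$ be the span of $d\hat z_j$ for $j\in\hat F_c$.

**Step 1: for each cross-modal $b$ and each point, $W_b\subseteq\hat W_c$ for some $c$.**

Write $F=F_b$ and suppose this fails at some point. For every estimated block $c$ there is then an index $j\notin\hat F_c$ such that $D_c=\partial/\partial\hat z_j$ satisfies $D_cz_F\ne0$ nearby.

Apply Lemma A.3 in this neighborhood. We obtain an open set $U$ and an operator $T$ that kills constants and kills $\hat E_c\hat\gamma$ for every $c$ and every map $\hat\gamma$ of $\hat z_{\hat F_c}$. Let $r-1$ be its order, which is bounded.

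Fix $v\in b$. Since $\epsilon_v$ is a function of $z_F$, we have $\partial z_F/\partial\epsilon_v\neq0$. The degree-$r$ symbol of $T\circ\partial/\partial\epsilon_v$ is thus a product of linear forms, none of which vanishes identically on $W_b$.

Choose two variables of $F$ in different modalities. Varying only these, form an $N\times N$ grid of rational points in $U$. Let $\mathbb F$ be the field generated by the derivatives of order at most $r$ of all $f_{v'}$, $v'\ne v$, on this grid. By A1, the $N^2$ tuples of derivatives of $f_v$ of order at most $r$ are jointly independent over $\mathbb F$.

Because $h$ acts separately on each modality, its derivatives of order at most $r$ on the grid comprise at most $CN$ numbers, with $C$ bounded. Take $N=C+1$. By Lemma A.1, the tuple at some grid point $q$ remains independent after these numbers are adjoined.

Pick $\xi\in W_b$ at which the symbol at $q$ is nonzero. There is a derivation such that, through order $r$ at $q$,

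$$\delta\epsilon_v=(\xi\cdot(z-q))^r,\qquad\delta\epsilon_{v'}=0\ \ (v'\neq v),\qquad\delta h=0 .$$

The Taylor series of $\hat\epsilon_c$ is a power series in $(h-h(q))_{\hat F_c}$. Since $\delta h=0$ through order $r$, the series $\delta\hat\epsilon_c$ agrees through that order with a polynomial in $\hat z_{\hat F_c}$.

Apply $T$ to Lemma A.2 and evaluate at $q$. The right side is zero, and the left side is $r!$ times the nonzero symbol. This is a contradiction.

Any $c$ with $W_b\subseteq\hat W_c$ is cross-modal, because $F$ meets two modalities.

**Step 2: the inclusions are equalities.**

Fix a point, and choose such a block $\sigma(b)$ for each cross-modal $b$. We use downward induction on the family size $s$, starting at $n$. Suppose that $\sigma$ matches the cross-modal families of size greater than $s$ bijectively, with equal spans.

By (3), the estimated model has at most as many cross-modal families of size $s$ as the true one. A true family of size $s$ cannot map to a larger estimated family, since it would then lie inside another true family, contrary to A2. It therefore maps to a family of size $s$ with the same span. Distinct true families have distinct spans, so this map is injective and hence bijective.

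**Step 3: the bijection is global.**

For each bijection $\sigma$, the set of points where $W_b=\hat W_{\sigma(b)}$ for all cross-modal $b$ is closed. These finitely many sets are disjoint and cover $\mathbb R^V$. By connectedness, one of them is all of $\mathbb R^V$.

Equality of spans everywhere makes $\hat z_{\hat F_{\sigma(b)}}$ a smooth function of $z_{F_b}$, and conversely. Finally, intersect the equal spans with one another and with the span belonging to $V_m$. This gives the assertion about $I(v)$. ∎

## C Proof of Theorem 4.4

Drop the subscript $b$ from $F,L,P^{\rm in},P^{\rm ex}$, and put $d=|b|$ and $\hat d=|c|$. Write $z=(y,w)$ with $y=z_F$. By Theorem 4.2, both $\epsilon_b$ and $\hat\epsilon_c$ are functions of $y$. Denote their Jacobians in $y$ by $H$ and $\hat H$. Define the response matrices

$$R(y,w)=\frac{\partial z_F}{\partial\epsilon_b},\qquad\hat R(y,w)=\frac{\partial z_F}{\partial\hat\epsilon_c},\qquad\text{so that}\quad HR=I,\quad\hat H\hat R=I .$$

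The matrix $A=Df$ is block triangular with respect to the strongly connected components. Hence the rows of $R$ in $P^{\rm ex}$ vanish, and its other rows form $[A_{LL}^{-1}]_{F\cap L,\,b}$. Let

$$\mathcal K=\{k\in\mathbb R^F:\ Hk=0,\ k_{P^{\rm ex}}=0\}.$$

Projection identifies $\mathcal K$ with $\mathbb R^{P^{\rm in}}$, which is nonzero by B1.

### Step 1: the span of the true responses

Fix a rational $y$. Let $\mathcal W$ be the real span of the matrices $R(y,w)$ over rational $w$.

Let $\mathcal A$ be the affine space of $L\times L$ matrices whose rows in $b$ equal those of $A_{LL}$ at $y$, and whose rows in any other block $a$ are supported on $F_a\cap L$. For invertible $B\in\mathcal A$, define $R(B)$ by the formula above, with $B$ in place of $A_{LL}$.

*Claim 1. Every $R(B)$ lies in $\mathcal W$.*

Let $\ell$ be a linear functional vanishing on $\mathcal W$. Take $2n^2+1$ rational points $w$, any two of which differ in every coordinate. By B2 and A1, the tuples of free entries of $A_{LL}(y,w)$ at these points are jointly algebraically independent.

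By Lemma A.1, one tuple remains independent over the field generated by the coefficients of $\ell$ and the rows in $b$. The polynomial $\det(B)\,\ell(R(B))$ has coefficients in that field and vanishes at that tuple. It is therefore zero, which proves the claim.

By B1, each $v\in b$ is a parent of another block in $L$. Choose a variable $i(v)$ in that block, and put

$$k_v(B)=(B^{-1}e_{i(v)})_F\in\mathcal K,\qquad\rho_v(B)=(e_v^\top B^{-1})_b ,$$

where $k_v$ is extended by zero on $P^{\rm ex}$. Differentiating $R(B)$ in the free entry $(i(v),v)$ shows that

$$k_v(B)\,\rho_v(B)\in\mathcal W. \tag{6}$$

*Claim 2. For each $v$, the vectors $k_v(B)$ span $\mathcal K$.*

Put $i=i(v)$ and $J=-A_{bb}^{-1}A_{b,P^{\rm in}}$. By A1, no entry of $J$ is zero. Form a directed graph on $L$ with edges from every element of $P^{\rm in}$ to every element of $b$. Also include $s\to j$ whenever $j$ lies in a block $a\ne b$ and $s\in(F_a\cap L)\setminus\{j\}$. By strong connectivity of the loop, every element of $P^{\rm in}$ is reachable from $i$.

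Let $\mu\in\mathbb R^{P^{\rm in}}$ be nonzero. Take a shortest path from $i$ to its support, ending at $t$. For $j\notin b$, let row $j$ of $B$ be $e_j^\top-\kappa e_s^\top$ if $s\to j$ is on the path, and $e_j^\top$ otherwise. For small $\kappa\ne0$, the matrix $B$ is invertible.

The vector $\zeta=B^{-1}e_i$ has $\zeta_i=1$ and $\zeta_b=J\zeta_{P^{\rm in}}$. It is multiplied by $\kappa$ along each path edge that does not enter $b$, and it vanishes outside the path and $b$.

If the path avoids $b$, then $\zeta_t\neq0$. Otherwise, being shortest, it enters $b$ exactly once, along an edge $s\to j$, and it meets $P^{\rm in}$ nowhere before $s$. Then $(1+O(\kappa))\zeta_j=J_{js}\zeta_s\ne0$, and again $\zeta_t\ne0$. In both cases $\mu\cdot\zeta_{P^{\rm in}}=\mu_t\zeta_t\ne0$. This proves the claim.

The rows $\rho_v(B)$, $v\in b$, form the matrix $(B^{-1})_{bb}$. It is invertible when the rows of $B$ outside $b$ are those of the identity. Hence there is a nonempty Zariski-open set $\mathcal A^\circ\subseteq\mathcal A$ on which the $\rho_v$ form a basis and all $k_v$ are nonzero.

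Let $\xi=(\xi_s)_{s\in F}$ be indeterminates. It follows from (6) that

$$\text{the rows }\xi^\top R(y,w),\ w\text{ rational, span }\mathbb R(\xi)^d. \tag{7}$$

### Step 2: the two models share a relation

*Claim 3. Fix rational points $w_0,\dots,w_{\hat d}$. For a dense set of $y$ there are polynomials $q_j(\xi)$, not all zero, such that*

$$\sum_jq_j\,\xi^\top\hat R(y,w_j)=0\qquad\text{and}\qquad\sum_jq_j\,\xi^\top R(y,w_j)=0. \tag{8}$$

For maps $\gamma,\hat\gamma$ of $y$, set $X_j\gamma=(E_b\gamma)(\cdot,w_j)$ and $\hat X_j\hat\gamma=(\hat E_c\hat\gamma)(\cdot,w_j)$. These operators have symbols $\xi^\top R(y,w_j)$ and $\xi^\top\hat R(y,w_j)$.

Inside any nonempty open subset of $\mathbb R^F$, Lemma A.4 gives operators $Q_j$ of bounded order with $\sum_jQ_j\hat X_j=0$. Their top-degree symbols $q_j$ satisfy the first equation in (8).

For every estimated block $c'\ne c$, the function $\hat\epsilon_{c'}$ omits some coordinate of $y$. If $c'$ is cross-modal, this follows from Theorem 4.2 and A2. Otherwise $\hat\epsilon_{c'}$ depends on only one modality. The series $\delta\hat\epsilon_{c'}$ and its derivatives omit the same coordinate.

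On the slice $w=w_j$, the term $\hat E_{c'}\delta\hat\epsilon_{c'}$ is therefore a sum of fixed smooth functions of $y$, each multiplied by a series omitting that coordinate. The constant in Lemma A.2 has this form too. On a smaller open set, Lemma A.3 gives an operator $T$ of bounded order that kills all these terms after $Q_j$ is applied. The lemma applies to formal series by truncation. The symbol of $T$ is nonzero at every point.

Take a rational $y$ in this smaller set, and let $r$ be the sum of the order of $T$, the largest order of the $Q_j$, and one. For any polynomial map $\gamma$, A1 gives a derivation with $\delta\epsilon_b=\gamma$ and $\delta\epsilon_a=0$ for $a\ne b$, through order $r$ at all points $(y,w_j)$. The series $\delta\hat\epsilon_c$ is the same at all these points, because $\hat\epsilon_c$ depends only on $y$.

Restrict Lemma A.2 to each slice, apply $TQ_j$, and sum. At $y$ we obtain

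$$T\sum_jQ_jX_j\gamma=T\sum_jQ_j\hat X_j\,\delta\hat\epsilon_c=0 .$$

Since $\gamma$ is arbitrary, the degree-$r$ symbol of $T\sum_jQ_jX_j$ vanishes at $y$. Dividing by the symbol of $T$ gives the second equation in (8).

### Step 3: the responses differ by a rational matrix

Fix any rational $y$. By (7), choose rational $w_1,\dots,w_d$ such that the matrix $Y(\xi)$ with rows $\xi^\top R(y,w_j)$ has nonzero determinant. This remains true near $y$.

If $\hat d<d$, Claim 3 applied to $\hat d+1$ of these points contradicts their independence. Hence $\hat d\ge d$.

Now suppose $\hat d=d$. Define $\hat Y$ in the same way and put $S=Y^{-1}\hat Y$. Apply Claim 3 with any rational $w_0=w$. At its points near $y$, independence forces $q_0\ne0$, and (8) gives

$$\xi^\top\hat R(y,w)=\xi^\top R(y,w)\,S(\xi). \tag{9}$$

After multiplication by $\det Y$, this is a polynomial identity whose coefficients are continuous in $y$. It therefore holds at our fixed $y$, for every rational $w$.

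The entries of $S$ are homogeneous of degree zero. By (9), $\xi^\top WS$ is polynomial for every $W\in\mathcal W$. In particular, (6) gives

$$(\xi\cdot k_v(B))\,\rho_v(B)\,S\ \text{ is polynomial for all }v\in b,\ B\in\mathcal A^\circ. \tag{10}$$

### Step 4: the matrix $S$ does not depend on $\xi$

*Case $\dim\mathcal K\ge2$.* By (10), every irreducible factor of a reduced denominator of $S$ divides $\prod_v\xi\cdot k_v(B)$, for every $B\in\mathcal A^\circ$. Such a factor is a linear form $\xi\cdot k_*$, and for each $B$ some $k_v(B)$ is parallel to $k_*$.

An affine space is not a finite union of proper algebraic subsets. Hence one $v$ has this property for all $B$, contradicting Claim 2. So $S$ is polynomial of degree zero.

*Case $\mathcal K=\mathbb Rk$.* By (10), $S_1=(\xi\cdot k)S$ has linear entries, and

$$(\xi\cdot k)\,\xi^\top\hat R=\xi^\top R\,S_1. \tag{11}$$

Differentiate in $\xi_t$ for $t\in P^{\rm ex}$. This gives $k\,\hat R_{t,:}=R\,\partial_{\xi_t}S_1$. Multiplying by $H$ yields $\partial_{\xi_t}S_1=0$, and so $\hat R_{t,:}=0$.

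Thus the columns of $\hat R$ lie in $\mathbb R^{F\cap L}$, which has dimension $d+1$. Since $\hat H\hat R=I$, the kernel of $\hat H$ on this space is a line $\mathbb R\hat k$.

Fix $B\in\mathcal A^\circ$ and write $k\rho_v=\sum_w\alpha_wR(y,w)$. Multiplying by $H$ gives $\sum_w\alpha_w=0$. Hence $\sum_w\alpha_w\hat R(y,w)$ is killed by $\hat H$ and has the form $\hat k\hat\rho_v$. Equation (9) now gives $\rho_vS_1=(\xi\cdot\hat k)\hat\rho_v$ for every $v$. Therefore $S_1=(\xi\cdot\hat k)S_0$ with $S_0$ constant.

If $\hat k$ were not parallel to $k$, then by (11) the form $\xi\cdot k$ would divide every entry of $\xi^\top RS_0$. The columns of $RS_0$ would be multiples of $k$, so $S_0=HRS_0=0$. Then $\hat R=0$, which is impossible. So $\hat k$ is parallel to $k$, and $S$ is constant.

### Step 5: conclusion

We now have $\hat R=RS$ for all rational $w$. From $\hat H\hat R=I$, the matrix $S$ is invertible and $\hat HR=S^{-1}HR$. Thus $\hat H-S^{-1}H$ kills $\mathcal W$. By (6) and Claim 2, $\hat H\mathcal K=0$.

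Rational points are dense, so the following hold everywhere:

$$\hat H\mathcal K=0,\qquad\hat R_{P^{\rm ex},:}=0,\qquad R=\hat R\,\hat HR. \tag{12}$$

Use $(\epsilon_b,z_{P^{\rm in}},z_{P^{\rm ex}})$ as global coordinates on $\mathbb R^F$. The space $\mathcal K$ is spanned by the $z_{P^{\rm in}}$ directions, so the first identity in (12) gives (4). Write $\Phi'$ for the Jacobian of $\Phi$ in $\epsilon_b$. Then $\hat HR=\Phi'$, and

$$R=\hat R\,\Phi'. \tag{13}$$

Since $R$ has rank $d$, the matrix $\Phi'$ is invertible.

By (12), $z_{P^{\rm ex}}$ is a function of the estimated noises other than $\hat\epsilon_c$. In the coordinates $\hat\epsilon$, the affine space $\{z_{P^{\rm ex}}=e\}$ is therefore a product $\mathbb R^c\times Z_e$, with $Z_e$ nonempty and connected.

It follows that each set $\{\hat\epsilon_c=s,\ z_{P^{\rm ex}}=e\}$ is nonempty and connected. Its image under $\epsilon_b$ is the discrete set $\Phi(\cdot\,;e)^{-1}(s)$, which must be a single point. So $\Phi(\cdot\,;e)$ is a diffeomorphism.

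Finally, $z_{P^{\rm ex}}$ is independent of $\epsilon_b$, and it is also independent of $\hat\epsilon_c$. Hence $\Phi(\cdot\,;e)$ preserves the Gaussian law for almost every $e$, and by continuity for every $e$. ∎

## D Proofs of Theorem 4.6 and Corollary 4.7

**Proof of Theorem 4.6.** Keep the notation of Appendix C. For $C\subseteq F$ with $|C|=d$, set

$$\lambda(C)=\det(H_{:,C})\,\det(R_{C,:}).$$

By (4) and (13), this value is unchanged when $(H,R)$ is replaced by $(\hat H,\hat R)$. If $C$ meets $P^{\rm ex}$, both values are zero. It is also unchanged by separate changes of coordinates on $z_C$ and $z_{F\setminus C}$.

We show that stability gives

$$|\lambda(C)|<|\lambda(b)|\qquad\text{for }C\ne b. \tag{14}$$

Fix a point. The positive vector $s=(I-|G|)^{-1}\mathbf 1$ satisfies $|G|s<s$. After rescaling the coordinates by $s$, every row of $|G|$ has sum below one.

Put $O=V\setminus b$ and $\Psi=(I-G_{OO})^{-1}G_{Ob}$. Differentiating the equations outside $b$ gives $\partial z_O/\partial\epsilon_b=\Psi R_{b,:}$. Moreover,

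$$|\Psi|\mathbf 1\le(I-|G_{OO}|)^{-1}|G_{Ob}|\mathbf 1<\mathbf 1 .$$

Listing $b$ before $P_b$, we have

$$H=A_{bb}\,[\,I,\ -G_{b,P_b}],\qquad R=\begin{bmatrix}I\\ \Psi_{P_b,:}\end{bmatrix}R_{b,:}.$$

Since $HR=I$, the matrix $R_{b,:}$ is invertible and $\lambda(b)\ne0$. For $C\ne b$, the ratio $\lambda(C)/\lambda(b)$ is, up to sign, a nonempty minor of $G$ times a nonempty minor of $\Psi$. A minor is bounded by the product of its absolute row sums. This proves (14).

Under C2, Theorem 4.2 gives a set $C\subseteq F$ with $\hat z_c\simeq z_C$ and $\hat z_{\hat P_c}\simeq z_{F\setminus C}$. In the first case of C2, this follows from component-wise identification. In the second, $C$ is the intersection of $F$ with the modality of $c$. In the same way, the splitting $(z_b,z_{P_b})$ corresponds to a splitting of the coordinates $\hat z_{\hat F_c}$.

If $C\ne b$, inequality (14) for the true model gives $|\lambda(C)|<|\lambda(b)|$. For the estimated model it gives the reverse inequality. Hence $C=b$, and (5) is a restatement of (4). ∎

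**Proof of Corollary 4.7.** Under $(*)$, every causal block satisfies Condition 4.3 and has $P_b^{\rm ex}=\emptyset$. Taking sums and unions over causal blocks, Theorem 4.2 gives

$$\sum_b|\sigma(b)|\le\Big|\bigcup_b\hat F_{\sigma(b)}\Big|=\Big|\bigcup_bF_b\Big|=\sum_b|b| .$$

Theorem 4.4 gives $|\sigma(b)|\ge|b|$, so equality holds for every $b$. Thus $\hat\epsilon_{\sigma(b)}\simeq\epsilon_b$, and the blocks $\sigma(b)$ together contain all their parents.

Under Condition 4.5, equation (5) transforms one system into the other by invertible changes of each block and each noise vector. These changes preserve the block graph and commute with fixing blocks, so the counterfactual solutions correspond. Differentiating (5) at equilibrium gives (1).

Part 2 is Proposition E.2(b) below. ∎

## E Genericity and Sharpness

**Proposition E.1.** *Fix the blocks and their parents. Condition A1 holds:*

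- *(a) on a residual, hence dense, set of mechanisms in the Whitney $C^\infty$ topology;*
- *(b) almost surely under any prior for which each finite collection of the numbers in A1 has a joint density;*
- *(c) for Lebesgue-almost every choice of coefficients in*

$$f_v=z_v+\frac{p_v(z_{F_b})}{(1+|z_{F_b}|^2)^{D}},\qquad v\in b,$$

*where $D\ge\nu^2$ and $p_v$ is a polynomial of degree at most $2D$. For small coefficients these models lie in $\mathcal N$.*

*Proof.* A1 requires countably many nonzero polynomials, each in finitely many derivatives, not to vanish. Each requirement is open. It is also dense, since small compactly supported perturbations move finitely many derivatives freely. The Whitney topology is a Baire topology (Golubitsky & Guillemin, 1973, II §3), which gives (a). Zero sets of nonzero polynomials have measure zero, which gives (b).

For (c), Hermite interpolation shows that polynomials of degree at most $\nu(\nu+1)$ realize arbitrary derivatives through order $\nu$ at any $\nu$ distinct points. Division by a positive smooth function preserves this property. Any $\nu$ of the numbers in A1 are therefore rational affine functions of the coefficients, with independent linear parts. They are algebraically independent whenever the coefficients are, which holds almost everywhere. Finally, each basis function of the perturbation has a uniformly bounded gradient. ∎

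**Proposition E.2.** *Let $\theta\in\mathcal N$.*

- *(a) If $v$ lies in a cross-modal family and $I(v)\ne\{v\}$, some equivalent model in $\mathcal N$ has the same cross-modal families and no component $\simeq z_v$.*
- *(b) Suppose that $|b|\ge2$, and that $P_b^{\rm ex}\ne\emptyset$ or $F_a\subseteq F_b$ for some $a\ne b$. Then some equivalent model in $\mathcal N$ has the same graph and mixing but different counterfactuals.*

*Proof.* (a) Take $v'\in I(v)\setminus\{v\}$ and replace $z_v$ by $z_v+\kappa z_{v'}$, keeping the noises. Add $v'$ to every family containing $v$. No cross-modal family changes, and no other family becomes cross-modal. For small $\kappa\ne0$ the model stays in $\mathcal N$.

(b) Let $\tau$ be a coordinate of $z_{P_b^{\rm ex}}$ in the first case, and of $\epsilon_a$ in the second. It is a function of $z_{F_b}$ with uniformly bounded gradient. It is also a function of the noises other than $\epsilon_b$.

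Choose a smooth compactly supported function $\chi$ with $\chi(1)=1$. Define $\hat\epsilon_b$ by rotating two coordinates of $\epsilon_b$ through the angle $\kappa\,\chi(|\epsilon_b|^2)\sin\tau$, and keep the other noises. Conditionally on the other noises, this rotation preserves the Gaussian law. For small $\kappa\ne0$, the new model is therefore equivalent and lies in $\mathcal N$.

Since $\tau$ is Gaussian or has a positive density, and is independent of $\epsilon_b$, the new noise $\hat\epsilon_b$ is not a function of $\epsilon_b$. Choose two states with equal $\epsilon_b$ and different $\hat\epsilon_b$. Start from the first state and fix all other blocks at their values in the second. The true model returns the second state's value of $z_b$, and the new model does not. ∎
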